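# Distortion Sensitive Competitive Learning with Intermittent Updates Finds the Optimal Codebook of a Tightly Clustered Source from Every Initial State

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multiplicative biases were introduced into competitive learning in the hope of making the learned codebook optimal and independent of the initial state. We prove that distortion sensitive competitive learning (DSCL) achieves this on tightly clustered sources, when its biases are updated at every input and its weights at sparse random times. The source has $N$ clusters with unknown and possibly unequal probabilities. Their radii must be polynomially small in the least probability and in the relative separation, and each cluster must satisfy an isoperimetric inequality and a mild lower bound on its variance. With exactly $N$ neurons and a vanishing learning rate, the DSCL then converges with probability one to the globally optimal codebook from every initial state. With a constant rate and rescaled biases, it reaches a prescribed distortion in polynomial time on any bounded source whose optimal distortion is polynomially smaller. None of the bounds depends on the dimension. In contrast, simple and frequency sensitive competitive learning can be trapped on arbitrarily tight clusters under every learning rate.**

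***Index Terms*— Global convergence, $k$-means clustering, multiplicatively biased competitive learning, vector quantization.**

## I. Introduction

A competitive learning (CL) model with $N\ge2$ neurons maintains a codebook $w=(w_1,\dots,w_N)$ of weight vectors in $\Re^K$. It receives independent inputs from a source distribution $\mu$. Each input $x$ selects a winner $k$, and only the winner's weight vector moves:

$$w_k\leftarrow w_k+\alpha(t)(x-w_k),\qquad 0\le\alpha(t)\le1. \tag{1}$$

In clustering and in vector quantizer design, the aim is to minimize the distortion

$$J(w)=\int\min_i|x-w_i|^2\,d\mu(x), \tag{2}$$

whose minimum we denote by $J^*$.

In simple competitive learning (SCL), the nearest weight vector wins. In the multiplicatively biased competitive learning (MBCL) models of Choy and Siu [1], each neuron also carries a bias factor $b_i>0$. Two of these models select the winner by

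$$k=\arg\min_i\ b_i|x-w_i|^2. \tag{3}$$

They are frequency sensitive competitive learning (FSCL) [2] and distortion sensitive competitive learning (DSCL) [3], which increase the winner's bias as follows:

$$\text{FSCL: } b_k\leftarrow b_k+1,\qquad\quad \text{DSCL: } b_k\leftarrow b_k+|x-w_k|^2. \tag{4}$$

The theorem of [1] states that, under suitable conditions, every neuron of an MBCL wins infinitely often. This property was sought as a prerequisite for optimal performance and for insensitivity to initial conditions. Whether an MBCL attains these two goals was not settled there.

Our objective is to show that the DSCL attains both on sufficiently tight and regular clusters, provided that its weight vectors are updated only intermittently. No spare neuron is used, and no neuron is reseeded or relocated. To our knowledge, this is the first proof that a CL model reaches the optimal codebook from every initial state for an arbitrary number of clusters with unknown probabilities. Section II defines the problem and reviews earlier work. Section III states and proves the convergence theorem, a finite-time theorem, and a negative result for the SCL and the FSCL. Section IV concludes the paper.

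## II. Initialization Problem

### A. Definition

*Definition 1:* A CL model with a given learning schedule is *globally convergent* on $\mu$ if, for all initial weight vectors and all positive initial biases, the codebook converges with probability one (w.p. 1) to a minimizer of $J$. □

### B. Relation to Neuron Underutilization

Keeping every neuron in use does not give global convergence. Two neurons may share one cluster while a third serves two distant clusters. All three win frequently, yet $J/J^*$ can be arbitrarily large. Qian *et al.* [4] showed that, for well-separated balanced mixtures, the spurious local minima of $J$ are essentially built from such configurations. A globally convergent rule has to draw a neuron out of a cluster in which it is winning.

### C. Approaches to the Initialization Problem

*1) Local Theory:* Pagès [5] and Dasgupta *et al.* [6] studied the convergence of unbiased online rules to stationary points of $J$. Galanopoulos *et al.* [7] analyzed the final phase of the FSCL near a local equilibrium. These results do not determine which equilibrium is reached.

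*2) Seeding, Swapping and Extra Units:* Careful seeding [8] and swap-based local search [9] approximate $J^*$ on all finite data sets. Their guarantees are quantitatively much stronger than ours, but they place centers directly at distant points and do not describe the rule (1). For Gaussian mixtures, the EM algorithm with the correct number of components can fail [10]. Zhou *et al.* [11] proved convergence of gradient EM on separated mixtures, using extra components and a random initial state. Their analysis, like ours, lets auxiliary variables equilibrate between moves of the centers.

*3) Balancing Probabilities:* The conscience rule [12] aims at equal winning frequencies. For balanced mixtures, Luo and Mixon [13] proved that an averaged balanced $k$-means objective has no spurious local minima. Mena [14] excluded certain many-fit-one stationary points for an entropic transport loss. These landscape results use knowledge of the cluster probabilities.

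*4) Balancing Distortions:* Zhu and Po [15] and Tzortzis and Likas [16] proposed to control the largest partial distortion, and reported improvements in experiments. The energy used below is a quadratic version of their criteria, close to the relaxation in [16]. Our contribution is the analysis of its landscape and of the online dynamics.

We borrow two techniques from scheduling: the analysis of greedy load balancing in the Euclidean norm [17], and the sparsity of the vertices of an assignment polytope [18]. The instability of configurations in which several centers share several clusters appears, for the unbiased objective, in [4].

## III. Theorems and Proofs

### A. Preliminaries

Ties in (3) are broken by any fixed measurable rule. We write $|b|$ for the Euclidean norm of $(b_1,\dots,b_N)$.

*Definition 2:* An *intermittent schedule* divides time into epochs $n=1,2,\dots$. At the start of epoch $n$, an integer $T_n\ge1$ is fixed, and $\tau_n$ is drawn uniformly from $\{0,\dots,T_n-1\}$ using fresh randomness. The next $\tau_n$ inputs are processed with learning rate zero, so that only the biases change. One further input, the *learning step*, is processed with rate $\alpha_n$ and ends the epoch. The schedule is *rescaled* if $b$ is replaced by $b/|b|$ at the start of every epoch. The codebook at the start of epoch $n$ is denoted by $w^n$. □

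Without rescaling, this is just a choice of $\alpha(t)$ in the original DSCL.

*Definition 3:* A probability measure $\nu$ is *$\sigma$-cohesive* if, for all nonempty Borel sets $A,B$,

$$\nu\big(\Re^K\setminus(A\cup B)\big)\ \ge\ \frac{\operatorname{dist}(A,B)}{\sigma}\min\{\nu(A),\nu(B)\}. \tag{5}$$

□

This condition excludes gaps inside a cluster. By the isoperimetric inequality in [19], every log-concave density on a convex body of diameter at most $2\sigma$ satisfies (5), in any dimension. Examples are uniform distributions on convex bodies and Gaussians truncated to balls.

*Definition 4:* An *assignment* is a probability measure $q$ on $\Re^K\times\{1,\dots,N\}$ with first marginal $\mu$. At a codebook $w$, the *load* and the *force* on neuron $i$ are

$$D_i(q)=\int|x-w_i|^2\,q(dx,i),\qquad g_i(q)=\int(x-w_i)\,q(dx,i). \tag{6}$$

The load vectors $D(q)$ form a bounded convex set. Let $\lambda$ be the point of least norm in its closure. The *energy* of $w$ is

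$$\Phi(w)=|\lambda|^2=\inf_q\sum_iD_i(q)^2. \tag{7}$$

The *excess score* and its mean are

$$s_i(x)=\lambda_i|x-w_i|^2-\min_j\lambda_j|x-w_j|^2\ge0,\qquad R(q)=\int s_i(x)\,dq(x,i). \tag{8}$$

We call $q$ *$\alpha$-balanced* if $|D(q)|^2\le\Phi(w)+\alpha^2$. □

### B. The Theorems

*Theorem 1:* Suppose that the following conditions hold.

1) The source is $\mu=\sum_{l=1}^N\pi_l\mu_l$, with all $\pi_l\ge\pi>0$. The unit of length is such that its support has diameter at most $1/2$. The means $c_l$ of the $\mu_l$ are at mutual distances at least $\Delta>0$.
2) For some $\sigma>0$, each $\mu_l$ is $\sigma$-cohesive and is supported within distance $\sigma$ of $c_l$.
3) $\sigma\le2^{-121}N^{-22}(\pi\Delta^2)^{10}$.
4) Each variance $v_l=\int|x-c_l|^2d\mu_l$ is at least $36\sigma^4/(\pi\Delta)^2$.
5) The DSCL has $N$ neurons and follows an intermittent schedule, rescaled or not, with $\alpha_n=n^{-1/2}$ and $T_n=\lceil n^3(1+|b|)\rceil$. Here $b$ is the bias vector with which epoch $n$ starts.

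Then $(c_1,\dots,c_N)$ is the only minimizer of $J$ up to order, and the DSCL is globally convergent on $\mu$. □

*Corollary 1:* Under Conditions 1)–4), every local minimizer of $\Phi$ is a global minimizer of $J$. □

The next theorem assumes nothing about the shapes or probabilities of clusters, and it lets the source change with time. We write $W_1(\mu,\mu')$ for the least value of $\mathbb E|x-x'|$ over couplings of $\mu$ and $\mu'$.

*Theorem 2:* Let $\alpha,\theta\in(0,1]$, and suppose that the following conditions hold.

1) The inputs of epoch $m$ come from the $m$th member of a fixed sequence of sources $\mu^{(m)}$, with distortion function $J_m$. All supports and the initial weight vectors lie in a compact convex set of diameter at most one.
2) $\sqrt{J_m^*}\le\alpha\theta^4/(30N^5)$ for every $m$.
3) The DSCL follows a rescaled intermittent schedule with $\alpha_m=\alpha$ and $T_m=\lceil16\alpha^{-4}\rceil$.

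Then, for every $n$, with $W=\sum_{m<n}W_1(\mu^{(m)},\mu^{(m+1)})$,

$$\frac1n\sum_{m=1}^n\mathcal P\big(J_m(w^m)\ge\theta\big)\le\frac{2N^7}{\theta^6}\left(31\alpha+\frac{1+4W}{\alpha n}\right). \tag{9}$$

□

The last theorem shows that the choice of increment in (4) is essential. It also shows that Condition 3) of Theorem 1 cannot be replaced by a small constant bound on $\sigma/\Delta$.

*Theorem 3:* Let $\Delta\le10^{-4}$ and $0<\sigma\le\Delta/100$. Let $\mu$ be the equal mixture of the uniform distributions on

$$A=[0,\sigma],\qquad B=[\tfrac12-\Delta-\sigma,\ \tfrac12-\Delta],\qquad C=[\tfrac12-\sigma,\ \tfrac12].$$

Take $N=3$, so that $J^*\le\sigma^2/12$. Consider, without rescaling, the SCL, the FSCL, or, if $\sigma\ge2\cdot10^4\Delta^2$, the DSCL. Each has an initial state from which, under any nonanticipating learning rates in $[0,1]$, the distortion stays at least $\Delta^2/48$ forever with probability at least $0.99$. □

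### C. The Proofs

We first describe the idea. While the weights are frozen, the biases of the DSCL solve the minimization in (7). Because the biases multiply the distances, every neuron then carries a load of at least $\Phi$ when the diameter is at most one. A neuron with a substantial load and almost no force must serve at least two clusters. If all $N$ neurons do so, the graph joining neurons to the $N$ clusters contains a cycle.

Inputs can be exchanged around such a cycle with almost no change in the loads, but with a substantial change in the forces. After a neuron has stepped toward one of its clusters, the exchange therefore lowers the energy. For tight clusters, this gain outweighs the second-order cost of the step. Thus the sampling noise itself makes the energy decrease.

We need five lemmas. The first two are proved in Appendix A. In both, $L$ bounds all distances between weight vectors and the support of $\mu$.

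*Lemma 1:* For every codebook, every assignment $q$ and every $i$,

$$J^2/N\le\Phi\le J^2,\qquad\lambda_i\ge\Phi/L^2,\qquad|D(q)|^2-\Phi=2R(q)+|D(q)-\lambda|^2. \tag{10}$$

□

In particular, an $\alpha$-balanced assignment satisfies

$$R(q)\le\alpha^2/2,\qquad|D(q)-\lambda|\le\alpha. \tag{11}$$

*Lemma 2:* Let an epoch start from $(w,b)$ with parameter $T$. Given the past, the joint law $q$ of the input and the winner at its learning step is an assignment, and

$$|D(q)|\le\sqrt{\Phi(w)}+|b|/T+L^2/\sqrt T. \tag{12}$$

□

For the remaining lemmas, the support and the weight vectors lie in a compact convex set $\mathcal X$ of diameter at most one. Then $\sum_iD_i\le1$ and $|g_i|\le1$. On $\mathcal X$, the function $|x-w_i|^2$ has Lipschitz constant $2$, and $s_i$ has Lipschitz constant $4\max_j\lambda_j\le4$.

Let $w'$ result from moving $w_i$ toward $x\in\mathcal X$ at rate $\alpha$. For any assignment $p$, the $i$th load changes by

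$$-2\alpha(x-w_i)\cdot g_i(p)+\alpha^2|x-w_i|^2\,p(\mathcal X\times\{i\}).$$

By the Lipschitz bound, this change is at most $2\alpha$ in absolute value. Squaring the new load gives

$$\Phi(w')\le|D(p)|^2-4\alpha D_i(p)\,(x-w_i)\cdot g_i(p)+6\alpha^2. \tag{13}$$

Note that $p$ may be chosen after seeing $(x,i)$. If $(x,i)$ is drawn from an $\alpha$-balanced $q$, the choice $p=q$ gives

$$\mathbb E\Phi(w')\le\Phi(w)-4\alpha\sum_iD_i(q)|g_i(q)|^2+7\alpha^2. \tag{14}$$

Now fix a partition $C_1,\dots,C_N$ of the support and points $c_l\in\mathcal X$. Let $\mu_l$ be the conditional law on $C_l$ when $\mu(C_l)>0$. Put

$$e(x)=|x-c_l|\ \text{ for }x\in C_l,\qquad q_{il}=q(C_l\times\{i\}),\qquad d_{il}=|c_l-w_i|^2.$$

We treat two cases together:

- *General case:* $\int e\,d\mu\le\sigma$ and $\varepsilon=1$.
- *Cohesive case:* $e\le\sigma$, each $\mu_l$ is $\sigma$-cohesive, and $0<\varepsilon\le1/2$.

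The next two lemmas, proved in Appendix B, construct the exchange.

*Lemma 3:* Let $q$ be $\alpha$-balanced, and suppose that

$$\Phi(w)\ge f>0,\qquad\max\{\alpha,\sigma\}\le f^2/(64N^4). \tag{15}$$

Then there are a matrix $(\delta_{il})$ and indices $j,k$ such that:

a) $|\delta_{il}|\le q_{il}$ for all $i,l$, and $\sum_i\delta_{il}=0$ for all $l$;

b) $\sum_i\big|\sum_l\delta_{il}d_{il}\big|\le4\sigma+\alpha$;

c) the numbers $z_{il}=q_{il}+N^2\delta_{il}$ satisfy $z_{jl}=0$ for $l\ne k$ and $z_{jk}d_{jk}\ge7f/8$, and moreover $q_{jk}\ge7f/(8N^2)$. □

*Lemma 4:* If $\delta$ satisfies a), there is an assignment $\hat q$ with

$$\hat q_{il}=q_{il}+\varepsilon\delta_{il},\qquad R(\hat q)\le3R(q)+6N\sigma\varepsilon^2,\qquad\int e\,d|\hat q-q|\le N\sigma\varepsilon. \tag{16}$$

□

They yield the central estimate.

*Lemma 5:* Let $(x,i)$ be drawn from an $\alpha$-balanced $q$. Suppose that (15) holds and that $\sigma\varepsilon\le\alpha f^2/(30N^3)$. Then

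$$\mathbb E\Phi(w')\le\Phi(w)-\frac{\alpha\varepsilon f^3}{2N^4}+31\alpha^2. \tag{17}$$

*Proof:* Take $\delta,j,k$ from Lemma 3. By (10) and (11), $D_j(q)\ge f-\alpha\ge0.9f$. If $|g_j(q)|\ge f/2$, then (14) already implies (17). Assume therefore that $|g_j(q)|<f/2$.

Put $h=\sum_l\delta_{jl}(c_l-w_j)$, so that $|h|\le1$. By c),

$$N^2h=z_{jk}(c_k-w_j)-\sum_lq_{jl}(c_l-w_j).$$

The last sum is within $\sigma$ of $g_j(q)$. Hence

$$N^2(c_k-w_j)\cdot h\ge\tfrac78f-\tfrac12f-\sigma\ge f/3.$$

Let $G$ be the event that $i=j$ and $x\in C_k$, which has probability $q_{jk}$. The conditional mean $\bar x=\mathbb E[x\mid G]$ satisfies $|\bar x-c_k|\le\sigma/q_{jk}\le f/(56N^2)$. Therefore

$$(\bar x-w_j)\cdot h\ge0.3f/N^2. \tag{18}$$

Take $\hat q$ from Lemma 4. Since $4N\sigma\varepsilon\le\alpha$, property b) and (16) give

$$|D(\hat q)-D(q)|\le\varepsilon(4\sigma+\alpha)+2N\sigma\varepsilon\le2\alpha,\qquad|g_j(\hat q)-g_j(q)-\varepsilon h|\le N\sigma\varepsilon\le\alpha.$$

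Using (10), (11) and $|D(q)|^2\ge\Phi$, we obtain

$$|D(\hat q)|^2-|D(q)|^2\le2R(\hat q)+9\alpha^2\le12\alpha^2+12N\sigma\varepsilon^2, \tag{19}$$

$$\big|D_j(\hat q)g_j(\hat q)-D_j(q)g_j(q)-\varepsilon D_j(q)h\big|\le3\alpha. \tag{20}$$

Apply (13) with $p=\hat q$ on $G$ and with $p=q$ elsewhere. By (18)–(20), this adds to the bound (14) at most

$$q_{jk}\left(24\alpha^2+12N\sigma\varepsilon^2-1.08\,\frac{\alpha\varepsilon f^2}{N^2}\right).$$

By hypothesis, $12N\sigma\varepsilon^2\le0.4\,\alpha\varepsilon f^2/N^2$. Since $7f/(8N^2)\le q_{jk}\le1$, the added amount is at most $24\alpha^2-\alpha\varepsilon f^3/(2N^4)$. This proves (17). □

*Proof of Theorem 1:* Let $H$ be the convex hull of the support, and let $\mathcal X$ be its closed $1/4$-neighborhood. Put

$$\rho=\frac{\Delta}{16\sqrt N},\qquad\theta=\frac{\pi\rho^2}8,\qquad f=\frac{\theta^2}N=\frac{\pi^2\Delta^4}{2^{22}N^3}.$$

Condition 3) gives

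$$\sigma\le f^5/(1920N^7). \tag{21}$$

In particular, $\sigma\le f^2/(64N^4)$, $\sigma^2\le\theta$ and $\sigma\le\Delta/4$. The supports $C_l$ of the $\mu_l$ are therefore disjoint, and we are in the cohesive case.

Let $Y(w)$ be the minimum of $\sum_l|w_l-c_l|^2$ over all orderings of the neurons. If $J(w)\le\theta$, then

$$\sum_l\pi_l\min_i|c_l-w_i|^2\le2J(w)+2\sigma^2\le\pi\rho^2/2.$$

As $2\rho<\Delta$, different means have different nearest weight vectors. Together with (10), this shows that

$$\Phi(w)<f\ \Longrightarrow\ J(w)\le\theta\ \Longrightarrow\ Y(w)\le\rho^2/2. \tag{22}$$

Whenever $Y(w)\le\rho^2$, we number the neurons so as to attain $Y$. Then

$$|x-w_l|\le\Delta/2\le|x-w_i|\qquad(x\in C_l,\ i\ne l), \tag{23}$$

and hence

$$J(w)=\sum_l\pi_lv_l+Z,\qquad Z=\sum_l\pi_l|w_l-c_l|^2\ge\pi Y. \tag{24}$$

Since $J(c_1,\dots,c_N)\le\sigma^2\le\theta$, (22) and (24) identify the minimizers of $J$. They also give $J^*=\sum_l\pi_lv_l>0$.

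*Outline of the Proof:* We show that the weight vectors enter $\mathcal X$, that $Y\le\rho^2/2$ infinitely often, that $Y$ contracts in mean near the optimum, and finally that $Y\to0$.

*Step 1: Entering $\mathcal X$.* All weight vectors stay in the convex hull of $H$ and the initial weight vectors. Let $L$ be its diameter. By Lemmas 1 and 2, the law $q$ of the $n$th learning step satisfies $|D(q)-\lambda|\to0$ uniformly in the past, and $\lambda_i\ge(J^*)^2/(NL^2)$.

Neuron $i$ wins that step with conditional probability at least $D_i(q)/L^2$, which is thus bounded away from zero for large $n$. By the conditional Borel–Cantelli lemma for bounded nonnegative variables, the sum of $\alpha_n$ over the learning steps that it wins diverges w.p. 1. Each such step multiplies $\operatorname{dist}(w_i,H)$ by at most $1-\alpha_n$. So all weight vectors eventually lie in $\mathcal X$, and by convexity they stay there.

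When $w^n\in\mathcal X^N$ and $n\ge16$, (12) gives $|D(q)|^2-\Phi\le4n^{-3/2}\le\alpha_n^2$. Thus $q$ is $\alpha_n$-balanced.

*Step 2: Recurrence.* Put $\varepsilon_n=64N^4\alpha_n/f^3$. For large $n$, we have $\varepsilon_n\le1/2$ and $\alpha_n\le f^2/(64N^4)$. By (21), $\sigma\varepsilon_n\le\alpha_nf^2/(30N^3)$. Lemma 5 gives

$$\mathbb E[\Phi(w^{n+1})\mid\text{past}]\le\Phi(w^n)-\alpha_n^2\qquad\text{if }w^n\in\mathcal X^N\text{ and }\Phi(w^n)\ge f. \tag{25}$$

Start at a large $m$ with $w^m\in\mathcal X^N$, and let $m'$ be the first $n\ge m$ with $\Phi(w^n)<f$. As $0\le\Phi\le1$, optional stopping gives $\mathbb E\sum_{m\le n<m'}\alpha_n^2\le1$. Since $\sum_n\alpha_n^2=\infty$, the time $m'$ is finite w.p. 1. By (22), $Y(w^n)\le\rho^2/2$ infinitely often w.p. 1.

*Step 3: Contraction.* Let $Y(w)\le\rho^2$, and let $q$ be $\alpha$-balanced with $\alpha\le\sigma^4$. We claim that

$$\Theta:=\sum_i(c_i-w_i)\cdot g_i(q)\ \ge\ \pi Y/2-\alpha/4. \tag{26}$$

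Let $q^\circ$ assign each $C_l$ to neuron $l$. For $q^\circ$, the sum in (26) equals $Z$. Call a pair $(x,i)$ *wrong* if $x\notin C_i$, and let $M$ be the $q$-integral of $|x-w_i|^2$ over the wrong pairs. For a wrong pair with $x\in C_l$, (23) gives

$$\big|(c_i-w_i)\cdot(x-w_i)-(c_l-w_l)\cdot(x-w_l)\big|\le2\rho|x-w_i|\le\frac{|x-w_i|^2}{4\sqrt N}.$$

Hence $\Theta\ge Z-M/(4\sqrt N)$. There are two cases.

1) *Suppose that $Z\ge\sigma^2$.* By (24), $J\le2Z$. Then $M\le\sqrt N|D(q)|\le\sqrt N(2Z+\alpha)$ by (10) and (11), and (26) follows.

2) *Suppose that $Z<\sigma^2$.* The loads $D^\circ=D(q^\circ)$ satisfy $\pi v_l\le D_l^\circ\le2\sigma^2$. For $x\in C_l$, we have $|x-w_l|\le2\sigma/\sqrt\pi$. By (23) and Condition 4), for $i\ne l$,

$$D_l^\circ|x-w_l|^2\le8\sigma^4/\pi,\qquad D_i^\circ|x-w_i|^2\ge9\sigma^4/\pi.$$

So $D^\circ\cdot D(q)\ge|D^\circ|^2+\sigma^4q(\text{wrong})$. It follows that

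$$\Phi+\alpha^2\ge|D(q)|^2\ge2D^\circ\cdot D(q)-|D^\circ|^2\ge\Phi+2\sigma^4q(\text{wrong}).$$

Thus $M\le q(\text{wrong})\le\alpha$, and (26) follows again.

For one learning step, (26) gives

$$\mathbb EY(w')\le Y-2\alpha\Theta+\alpha^2\le(1-\pi\alpha)Y+2\alpha^2. \tag{27}$$

*Step 4: Convergence.* Write $Y_n=Y(w^n)$. Inside $\mathcal X^N$, we have $|Y_{n+1}-Y_n|\le2\alpha_n$. Fix $0<a\le\rho^2/4$. For large $n$, (27) bounds the mean increment by $-\pi a\alpha_n/2$ whenever $Y_n\in[a,\rho^2]$. Since $\sum_n\alpha_n=\infty$, every late visit to this interval ends w.p. 1.

Suppose that $Y_m\in[a,\rho^2]$ with $m$ large, and put $u=\pi a/(4\alpha_m)$. Until the visit ends, Hoeffding's lemma gives

$$\mathbb E\big[e^{u(Y_{n+1}-Y_n)}\mid\text{past}\big]\le\exp\big(-u\pi a\alpha_n/2+2u^2\alpha_n^2\big)\le1.$$

By the maximal inequality for supermartingales, the probability of reaching $Y_m+a$ at or before the exit is at most $\exp(-\pi a^2\sqrt m/4)$. This is summable, so w.p. 1 such a rise occurs for only finitely many $m$.

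By Step 2, $Y_m\le\rho^2/2$ at arbitrarily late times. From such a time, $Y$ is already below $a$ or must leave the interval downward. Every later reentry occurs below $2a$, stays below $3a$, and again ends downward. Hence $\limsup Y_n\le3a$ w.p. 1.

Letting $a\to0$ along a sequence gives $Y_n\to0$. The steps tend to zero and the $N!$ optimal codebooks are isolated, so $w^n$ converges to one of them. □

*Proof of Corollary 1:* We have $\Phi>0$ and all $\lambda_i>0$ at every codebook. If some $w_i\notin H$, moving it toward its projection on $H$ uniformly reduces its distances to the support, and so reduces $\Phi$.

Now let $w\in H^N$, and for each small $\alpha$ take an $\alpha$-balanced $q$. If $\Phi(w)\ge f$, the derivation of (25) shows that arbitrarily small moves reduce $\Phi$. If $\Phi(w)<f$ and $Y(w)>0$, then (26) bounds $\sum_i|g_i(q)|$ away from zero as $\alpha\to0$. Since $D_i(q)\ge\Phi-\alpha$, (14) again gives a decrease. So a local minimizer has $Y=0$. □

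*Proof of Theorem 2:* Put $f=\theta^2/N\le1/2$. If $\alpha>f^2/(64N^4)$, the right side of (9) exceeds one, so assume otherwise. By (12), the law of every learning step is $\alpha$-balanced.

In epoch $m$, let the $c_l$ form an optimal codebook for $\mu^{(m)}$ inside the convex hull of its support, and let the $C_l$ be its Voronoi cells. By the Cauchy–Schwarz inequality, the general case holds with $\sigma=\alpha f^2/(30N^3)$. If $J_m(w^m)\ge\theta$, then $\Phi_m(w^m)\ge f$ by (10). Using Lemma 5 on this event and (14) on its complement, we get

$$\mathbb E\Phi_m(w^{m+1})\le\mathbb E\Phi_m(w^m)-\frac{\alpha f^3}{2N^4}\,\mathcal P\big(J_m(w^m)\ge\theta\big)+31\alpha^2.$$

Carrying an assignment along an optimal coupling of two sources changes its loads by at most $2W_1$ in total. Hence $\Phi_{m+1}\le\Phi_m+4W_1(\mu^{(m)},\mu^{(m+1)})$. Summing over $m$ and using $0\le\Phi_m\le1$ gives (9). □

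Theorem 3 is proved in Appendix C.

### D. Discussions

For a stationary source, Theorem 2 gives a polynomial learning time. Given $\gamma\in(0,1)$, take $\alpha=\gamma\theta^6/(64N^7)$ and $n=\lceil\alpha^{-2}\rceil$. If $\sqrt{J^*}\le\gamma\theta^{10}/(1920N^{12})$, the codebook of a uniformly chosen epoch has distortion below $\theta$ with probability at least $1-\gamma$. This uses $O(\alpha^{-6})$ inputs. Finite data sets and sources with outliers are covered. For changing sources, (9) shows that clusters may move, appear or vanish without any restart, as long as Condition 2) holds and $W/n$ is small enough.

The proof of Theorem 1 uses $\sum_n\alpha_n^2=\infty$, the opposite of the usual assumption in stochastic approximation. The noise is not needed to climb barriers, since Corollary 1 excludes spurious local minima. It only resolves the cycles of shared clusters.

The results have two substantial restrictions. First, the clusters must be very tight. We have not optimized the constants, and they are far from practical values. For fixed $N$ and $\pi$, Theorem 1 allows $\sigma$ of order $\Delta^{20}$, while Theorem 3 exhibits failure at order $\Delta^2$. The true exponent remains open.

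Second, we prove nothing about convergence when the weights move at every input, because the argument needs the biases to rebalance between moves. With rescaling, Theorem 1 uses $T_n=2n^3$. Without it, the epochs must grow much faster in order to outweigh the accumulated biases.

## IV. Conclusions

We have shown that a multiplicative bias can remove the dependence of competitive learning on its initial state. On sufficiently tight, cohesive and nondegenerate clusters, the DSCL with intermittent updates converges w.p. 1 to the optimal codebook, with one neuron per cluster and no knowledge of the cluster probabilities. The reason is that it descends the sum of squared partial distortions, which has no spurious local minima for such sources. The FSCL can remain trapped however tight the clusters are, so the quantity accumulated in the bias determines whether an MBCL has this property.

## Appendix A
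## Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Every assignment has $\sum_iD_i\ge J$, with equality for the nearest-neighbor assignment. This gives the bounds on $\Phi$.

Since $\lambda$ is the point of least norm in a closed convex set,

$$\Phi=\inf_q\lambda\cdot D(q)=\int\min_j\lambda_j|x-w_j|^2\,d\mu\le\lambda_iL^2.$$

Hence also $R(q)=\lambda\cdot(D(q)-\lambda)$, and expanding $|D(q)|^2$ about $\lambda$ gives the identity in (10). □

*Proof of Lemma 2:* Run the DSCL for $T$ steps with frozen weights, and let $b(t)$ be its bias vector. The law $q$ is the average of the laws of the input and the winner over these steps. So it is an assignment, and $D(q)=\mathbb E[b(T)-b(0)]/T$.

By (3) and (4),

$$|b(t+1)|^2\le|b(t)|^2+2\min_ib_i(t)|x-w_i|^2+L^4.$$

Given $b(t)$, the mean of the minimum is $\inf_pb(t)\cdot D(p)\le b(t)\cdot\lambda\le|b(t)|\sqrt\Phi$. Thus $a_t=(\mathbb E|b(t)|^2)^{1/2}$ satisfies

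$$a_{t+1}^2\le(a_t+\sqrt\Phi)^2+L^4.$$

For $y\ge0$, we have $(y+L^2\sqrt t)^2+L^4\le(y+L^2\sqrt{t+1})^2$. Induction therefore gives $a_t\le a_0+t\sqrt\Phi+L^2\sqrt t$. Finally, $|D(q)|\le a_T/T$. □

## Appendix B
## Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Number the neurons so that $\lambda_1$ is largest. Consider the polytope of nonnegative $N\times N$ matrices $z$ with

$$\sum_iz_{il}=\sum_iq_{il}\quad(1\le l\le N),\qquad\sum_lz_{il}d_{il}=\sum_lq_{il}d_{il}\quad(2\le i\le N).$$

It contains $(q_{il})$ and has dimension less than $N^2$. By Carathéodory's theorem, $(q_{il})$ is a convex combination of at most $N^2$ vertices. One of them, $z$, has coefficient at least $N^{-2}$, so that $z_{il}\le N^2q_{il}$. Then $\delta_{il}=(z_{il}-q_{il})/N^2$ satisfies a).

In b), only the term $i=1$ can be nonzero. Since the columns of $\delta$ sum to zero,

$$\lambda_1\Big|\sum_l\delta_{1l}d_{1l}\Big|=\Big|\sum_{i,l}\delta_{il}s_i(c_l)\Big|\le\sum_{i,l}q_{il}s_i(c_l)\le R(q)+4\lambda_1\sigma.$$

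As $R(q)/\lambda_1\le\alpha^2/(2f)\le\alpha$, this proves b).

The polytope is defined by $2N-1$ equations, so its vertex $z$ has at most $2N-1$ nonzero entries. Some row $j$ therefore vanishes outside a single column $k$. By b), (10), (11) and (15),

$$z_{jk}d_{jk}=\sum_l(q_{jl}+N^2\delta_{jl})d_{jl}\ge(f-\alpha-2\sigma)-N^2(4\sigma+\alpha)\ge7f/8.$$

Finally, $N^2q_{jk}\ge z_{jk}\ge z_{jk}d_{jk}$. □

*Proof of Lemma 4:* In the general case, define $\hat q(dx,i)=\sum_l(q_{il}+\delta_{il})\mu_l(dx)$, omitting null cells. This is an assignment, and $\int e\,d|\hat q-q|\le2\sigma$. Moreover,

$$R(\hat q)\le2\sum_{i,l}q_{il}s_i(c_l)+4\sigma\le2R(q)+12\sigma.$$

Since $N\ge2$, (16) holds.

In the cohesive case, we reassign only inputs that lie close to their new owner's region. Multiply $q$ by $1+\varepsilon\delta_{il}/q_{il}$ on each $C_l\times\{i\}$ of positive mass. By a), the result is a probability measure that gives $C_l$ the same mass as $\mu$. Draw $(x,I')$ from it. Given $x\in C_l$, the law of $x$ is $\nu_l=(1+\varepsilon\psi)\mu_l$, where $|\psi|\le1$ and $\int\psi\,d\mu_l=0$.

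We first couple $\nu_l$ with $\mu_l$ within distance $r=2\varepsilon\sigma$. By Strassen's theorem [20], this is possible if $\nu_l(A)\le\mu_l(A^r)$ for every closed subset $A$ of the support, where $A^r$ is the closed $r$-neighborhood of $A$. Let $B$ be the complement of $A^r$, and put $\beta=\mu_l(A^r\setminus A)$. By (5), $\beta\ge2\varepsilon\min\{\mu_l(A),\mu_l(B)\}$. Therefore

$$\nu_l(A)-\mu_l(A)\le\varepsilon\min\{\mu_l(A),\ \mu_l(B)+\beta\}\le\beta/2+\varepsilon\beta\le\beta,$$

as required. We obtain a point $y$ with law $\mu$, in the same cluster as $x$, with $|x-y|\le2\varepsilon\sigma$. Draw a label $I$ so that $(y,I)$ has law $q$.

For each $l$, regard $F^l_{ij}=\mathcal P(y\in C_l,\ I=i,\ I'=j)$ as a flow from $i$ to $j$. Its net inflow at $j$ is $\varepsilon\delta_{jl}$. Cancel all directed cycles, including loops. The remaining flow $\tilde F^l\le F^l$ has the same net inflows. It is a sum of paths with fewer than $N$ edges each, and their total weight is $\frac\varepsilon2\sum_j|\delta_{jl}|\le\varepsilon\mu(C_l)/2$. Hence

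$$\sum_{l,i,j}\tilde F^l_{ij}\le N\varepsilon/2.$$

On the event $\{y\in C_l,\ I=i,\ I'=j\}$, switch the label of $y$ from $i$ to $j$ with probability $\tilde F^l_{ij}/F^l_{ij}$. Let $\hat q$ be the law of $y$ and its final label. It has the masses required in (16). A switch has probability at most $N\varepsilon/2$, which gives $\int e\,d|\hat q-q|\le N\sigma\varepsilon$. Finally, $s_{I'}(y)\le s_{I'}(x)+8\varepsilon\sigma$, so

$$R(\hat q)\le\mathbb Es_I(y)+\mathbb Es_{I'}(x)+8\varepsilon\sigma\cdot\frac{N\varepsilon}2\le3R(q)+4N\sigma\varepsilon^2.$$

□

## Appendix C
## Proof of Theorem 3

Let $Q$ be the convex hull of $B\cup C$. It has length at most $2\Delta$ and is at distance at least $1/4$ from $A$. Start with $w_1,w_2\in A$ and $w_3\in Q$.

Say that the model is *trapped* as long as neurons 1 and 2 win all inputs in $A$, and neuron 3 wins all the others. While it is trapped, the weight vectors stay in their initial intervals. One of $B,C$ is then at distance at least $\Delta/4$ from all weight vectors, so $J\ge\Delta^2/48$. The SCL is clearly trapped forever.

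Put $(U,V)=(1,1)$ for the FSCL, and $(U,V)=(\sigma^2,4\Delta^2)$ for the DSCL. While the model is trapped, the increments of $b_1$ and $b_2$ are at most $U$, and those of $b_3$ are at most $V$. We distinguish two types of input.

1) *Type I:* the input lies in $A$, at distance at least $\sigma/8$ from both $w_1$ and $w_2$.
2) *Type II:* the input lies in $B\cup C$, at distance at least $\Delta/4$ from $w_3$.

While the model is trapped, such inputs give increments of at least $U/64$ and $V/64$, respectively. In every state, each type has probability at least $1/6$. By Azuma's inequality and a union bound, there is an absolute constant $t_0$ such that the following event has probability at least $0.99$: for every $t\ge t_0$, each half of the first $t$ inputs contains at least $t/20$ inputs of each type.

Start with $b_1=b_2=Ut_0$ and $b_3=Vt_0$, and assume this event. With $\kappa=10^{-6}$, we claim that if the model is trapped up to time $t$, then

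$$\kappa(t+t_0)\ \le\ b_1(t)/U,\ \ b_2(t)/U,\ \ b_3(t)/V\ \le\ t+t_0. \tag{28}$$

The upper bounds and the case $t<t_0$ are immediate. For $t\ge t_0$, the inputs of type II give the lower bound on $b_3$. After the first half of the inputs, $\max\{b_1,b_2\}\ge Ut/2560$. If $b_1(t)<Ut/(64\cdot2560)$, then $b_1<b_2/64$ throughout the second half. Neuron 1 then wins every input of type I in that half and gains at least $Ut/1280$, a contradiction. The same argument applies to $b_2$, and (28) follows.

By (28), the next input also keeps the model trapped if

$$4\Delta^2V<\kappa U/16\qquad\text{and}\qquad\sigma^2U<\kappa V/16.$$

Both inequalities hold under the hypotheses, for the FSCL and for the DSCL. Induction on $t$ completes the proof. Note that, by (28), every neuron of the trapped FSCL wins a positive fraction of the inputs. □
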